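\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}

\providecommand{\pre}{\mathrm{Pre}}
\providecommand{\suf}{\mathrm{Suf}}
\providecommand{\bd}[1]{\boldsymbol{#1}}

\begin{document}
\title[A short proof for variable-length non-overlapping codes]{A short proof of the size bound for variable-length non-overlapping codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 94A45; Secondary 68R15}
\keywords{non-overlapping code, variable-length code, padding}

\begin{abstract}
A code is non-overlapping if no nontrivial prefix of a codeword is a nontrivial suffix of a codeword, and no codeword occurs inside another. Wang and Wang proved that a $q$-ary non-overlapping code with codeword lengths between $2$ and $n$ has at most $C(n,q)$ codewords, where $C(n,q)$ is the largest size of such a code of fixed length $n$. We prove this theorem in a few lines, directly from the definition: it suffices to repeat the last symbol of each codeword until the length reaches $n$. The same argument recovers the extension theorem on which the original proof rests. It also shows that for $q \ge 3$, only codes of fixed length $n$ attain the bound.
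\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

Non-overlapping codes arose in the work of Gilbert~\cite{Gilbert60} and Levenshtein~\cite{Leven64} on synchronization, and they now also serve as addresses in DNA storage~\cite{Yazdi18}. They are known as cross-bifix-free codes and as solid codes too. Two conditions define them: 1) no nontrivial prefix of a codeword is a nontrivial suffix of the same or another codeword; 2) no codeword is a subword of a different one. The second condition matters only when the lengths of the codewords vary.

Write $C(n,q)$ for the largest size of a $q$-ary non-overlapping code whose codewords all have length $n$. Levenshtein~\cite{Leven70} proved that
\begin{equation}\label{eqn-lev}
  C(n,q) \le \left(\frac{n-1}{n}\right)^{n-1}\frac{q^n}{n},
\end{equation}
and Blackburn~\cite{Blackburn15} showed that equality holds when $n$ divides $q$. Building on work of Fimmel et al.~\cite{Fimmel23}, Stanovnik, Mo\v{s}kon and Mraz~\cite{Stan24} expressed $C(n,q)$ as the value of an integer optimization problem. Recently, Blackburn~\cite{Blackburn26} obtained an asymptotically tight upper bound for fixed $q$, and Chee~\cite{Chee26} determined $C(n,q)$ for each $n$ and all sufficiently large $q$.

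For constructions of variable-length non-overlapping codes, see~\cite{Bilotta17,WW22,Qin25}. Wang and Wang~\cite[Theorem~2]{WW25} proved that varying the length never yields more codewords: a $q$-ary non-overlapping code $S$ with lengths between $2$ and $n$ satisfies $|S| \le C(n,q)$. They lengthen each short codeword by appending, in all possible ways, a suffix of a codeword. To show that the resulting code is non-overlapping, they treat two lists of four cases and leave a further configuration to a similar argument. A count of suffixes then gives the bound. (Our description and numbering follow the arXiv version of~\cite{WW25}.) We know of no simpler earlier proof of this inequality. In a different direction, Shen, Shangguan, Lin and Ge~\cite{Shen24} derived an explicit upper bound on $|S|$ from the Goulden--Jackson cluster theorem.

In this paper, we give a short proof of the theorem of Wang and Wang for all $n,q \ge 2$. The plan of padding the codewords to a common length is theirs. Our contribution is the choice of padding: each codeword is padded with its own last symbol. This symbol begins no codeword, so an overlap cannot start in the padding, and the lists of cases disappear. Each codeword gives exactly one padded word, so the count disappears as well. The separation of first symbols from last symbols is itself a familiar fact. It is, for instance, the first step of the fixed-length construction in~\cite{Fimmel23,Stan24}.

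Section~\ref{sec-pre} fixes the notation, and Section~\ref{sec-bound} contains the whole proof of the bound. Section~\ref{sec-len}, which that proof does not use, applies the argument to other paddings. There we recover the extension theorem~\cite[Theorem~1]{WW25} and show that for $q \ge 3$ a code attaining the bound has fixed length $n$. Section~\ref{sec-con} summarizes the results.

\section{Preliminaries}\label{sec-pre}

Fix integers $n,q \ge 2$. All words are over $\mathbb{Z}_q = \{0,1,\dots,q-1\}$. We write $|\bd{s}|$ for the length of a word $\bd{s}$, $s_i$ for its $i$th symbol, and $\bd{s}\|\bd{t}$ for $\bd{s}$ followed by $\bd{t}$. A {\em subword} is a block of consecutive symbols. Every word counts as a prefix and as a suffix of itself, and a prefix or suffix of $\bd{s}$ is {\em nontrivial} if it is nonempty and shorter than $\bd{s}$. As in~\cite{WW25}, $\pre(\bd{s})$ and $\suf(\bd{s})$ denote the sets of nontrivial prefixes and nontrivial suffixes of $\bd{s}$.

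\begin{definition}[Non-overlapping codes]\label{def-noc}
A code $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ is {\em non-overlapping} if all $\bd{u},\bd{v} \in S$, equal or not, satisfy the following:
\begin{enumerate}
  \item[1)] $\suf(\bd{u})$ and $\pre(\bd{v})$ are disjoint;
  \item[2)] if $\bd{v}$ is a subword of $\bd{u}$, then $\bd{v} = \bd{u}$.
\end{enumerate}
\end{definition}

This is the notion of~\cite[Definition~1]{WW25}, including the requirement that codewords have length at least $2$. Condition 1) therefore says, in particular, that the last symbol of a codeword is never the first symbol of a codeword.

\section{Upper bound on the size by repeating the last symbol}\label{sec-bound}

We first turn a variable-length code into a fixed-length one, and then read off the bound.

\begin{construction}\label{cons-repeat}
Let $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$. For $\bd{s} = (s_1,\dots,s_m) \in S$, put
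\[
  \bd{s}' = (s_1,\dots,s_m,\underbrace{s_m,\dots,s_m}_{n-m}) \in \mathbb{Z}_q^n,
\]
and let $S' = \{\bd{s}' : \bd{s} \in S\}$.
\end{construction}

For example, if $n=4$ and $S = \{01, 0222\}$, then $S' = \{0111, 0222\}$. The construction of~\cite{WW25} gives $\{0122, 0222\}$ instead.

\begin{theorem}\label{thm-repeat}
If $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ is non-overlapping, then so is $S'$.
\end{theorem}

\begin{proof}
Suppose that $\bd{w} \in \suf(\bd{u}') \cap \pre(\bd{v}')$ for some $\bd{u},\bd{v} \in S$, possibly equal. The first symbol of $\bd{w}$ is $v_1$, which by 1) is not the last symbol of $\bd{u}$. So $\bd{w}$ does not start in the padding of $\bd{u}'$, and hence it begins with a word $\bd{x} \in \suf(\bd{u})$. Now $\bd{x}$ and $\bd{v}$ are both prefixes of $\bd{v}'$. If $|\bd{x}| < |\bd{v}|$, then $\bd{x} \in \pre(\bd{v})$, contrary to 1). Otherwise $\bd{v}$ is a prefix of $\bd{x}$, and thus a subword of the longer codeword $\bd{u}$, contrary to 2).
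\end{proof}

\begin{theorem}[Wang and Wang~\cite{WW25}]\label{thm-bound}
For all $n,q \ge 2$, every non-overlapping code $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ satisfies
\[
  |S| \le C(n,q).
\]
\end{theorem}

\begin{proof}
If $\bd{u},\bd{v} \in S$ and $\bd{u}' = \bd{v}'$, then one of $\bd{u},\bd{v}$ is a prefix of the other, so $\bd{u} = \bd{v}$ by 2). Hence $|S| = |S'|$, and $|S'| \le C(n,q)$ by Theorem~\ref{thm-repeat}.
\end{proof}

\section{Other paddings and the lengths of codewords}\label{sec-len}

It is natural to ask whether a code with a short codeword can attain the bound of Theorem~\ref{thm-bound}. To answer this, we follow~\cite{WW25} in padding each codeword in many ways at once. The proof of Theorem~\ref{thm-repeat} needed only that an overlap cannot start in the padding, and we make this into a definition. Call two words {\em comparable} if one is a prefix of the other.

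\begin{definition}[Tails]\label{def-tail}
A word $\bd{t}$ is a {\em tail} for a code $S$ if no nonempty suffix of $\bd{t}$ is comparable with a codeword of $S$. The set of tails of length $k$ is denoted by $T_k$. In particular, $T_0$ consists of the empty word.
\end{definition}

A related device, a set of blocks that begin every nontrivial suffix but no codeword, appears in the fixed-length construction of~\cite[Theorem~4]{Blackburn26}. We use two kinds of tails.

\begin{lemma}\label{lem-tail}
Let $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ be non-overlapping. The following words are tails for $S$:
\begin{enumerate}
  \item[(a)] every word in $\suf(\bd{u})$, where $\bd{u} \in S$;
  \item[(b)] every word made of symbols that begin no codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonempty suffix $\bd{x}$ of a word in $\suf(\bd{u})$ is again in $\suf(\bd{u})$. By 1), $\bd{x}$ is not a nontrivial prefix of a codeword, and by 2), no codeword is a prefix of $\bd{x}$. This proves (a). Part (b) holds because comparable nonempty words have the same first symbol.
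\end{proof}

\begin{theorem}\label{thm-tail}
If $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ is non-overlapping, then so is
\[
  \widehat{S} = \{\bd{s}\|\bd{t} : \bd{s} \in S,\ \bd{t} \in T_{n-|\bd{s}|}\} \subseteq \mathbb{Z}_q^n,
\]
and
\begin{equation}\label{eqn-tail}
  \sum_{\bd{s} \in S} |T_{n-|\bd{s}|}| = |\widehat{S}| \le C(n,q).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bd{u} \in S$, $\bd{t} \in T_{n-|\bd{u}|}$ and $\bd{w} \in \suf(\bd{u}\|\bd{t})$. Either $\bd{w}$ is a nonempty suffix of $\bd{t}$, or it begins with a word in $\suf(\bd{u})$. By Definition~\ref{def-tail} and Lemma~\ref{lem-tail}(a), $\bd{w}$ has in both cases a prefix that is comparable with no codeword of $S$. But each word of $\widehat{S}$ begins with a codeword of $S$, and all its prefixes are comparable with that codeword. So $\bd{w}$ is not a prefix of a word of $\widehat{S}$, and $\widehat{S}$ is non-overlapping. By 2), no word begins with two different codewords of $S$. Hence $\bd{s}\|\bd{t}$ determines $\bd{s}$ and $\bd{t}$, which gives Eq.~\eqref{eqn-tail}.
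\end{proof}

The code of~\cite[Construction~1]{WW25} consists of the words $\bd{s}\|\bd{t}$ of length $n$ in which $\bd{s} \in S$ and $\bd{t}$ is empty or a nontrivial suffix of a codeword. By Lemma~\ref{lem-tail}(a), it is a subset of $\widehat{S}$, so it is non-overlapping. This is~\cite[Theorem~1]{WW25}. The tails of the second kind give the following refinement of Theorem~\ref{thm-bound}.

\begin{corollary}\label{cor-weight}
Every non-overlapping code $S \subseteq \bigcup_{i=2}^n \mathbb{Z}_q^i$ satisfies
\begin{equation}\label{eqn-weight}
  \sum_{\bd{s} \in S} \lceil q/2 \rceil^{\,n-|\bd{s}|} \le C(n,q).
\end{equation}
In particular, if $q \ge 3$ and $|S| = C(n,q)$, then every codeword of $S$ has length $n$.
\end{corollary}

\begin{proof}
The first symbols and the last symbols of the codewords form disjoint sets, so one of these sets has at most $\lfloor q/2 \rfloor$ elements. Reversing all codewords exchanges the two sets, and it preserves the lengths and the non-overlapping property. We may therefore assume that at least $\lceil q/2 \rceil$ symbols begin no codeword. Then $|T_k| \ge \lceil q/2 \rceil^k$ by Lemma~\ref{lem-tail}(b), and Eq.~\eqref{eqn-weight} follows from Eq.~\eqref{eqn-tail}. Every term of the sum in Eq.~\eqref{eqn-weight} is at least $1$, and for $q \ge 3$ a codeword shorter than $n$ contributes at least $2$. This proves the last assertion.
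\end{proof}

The last assertion fails for $q = 2$. The code $\{0011, 00101\}$ is non-overlapping, and Eq.~\eqref{eqn-lev} gives $C(5,2) < 3$, so this code attains the bound $C(5,2) = 2$.

\section{Conclusion}\label{sec-con}

Repeating the last symbol maps a $q$-ary non-overlapping code with lengths between $2$ and $n$ bijectively onto a non-overlapping code of length $n$. This alone proves the bound $|S| \le C(n,q)$ of Wang and Wang. Applied to more general paddings, the same reasoning gives their extension theorem, and it shows that for $q \ge 3$ the bound is strict as soon as one codeword is shorter than $n$.

\end{document}
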